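\documentclass[smallextended,numbook]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,amssymb,stmaryrd,booktabs}
\usepackage[numbers,square,comma]{natbib}
\usepackage{hyperref}
\usepackage[noabbrev,capitalise]{cleveref}

\DeclareMathOperator{\Arw}{Arw}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\iin}[1]{\llbracket #1 \rrbracket}
\newcommand{\tsum}[1]{{\textstyle\sum_{#1}}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\lift}{\boldsymbol{\Lambda}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\lap}{\partial\bar\partial}
\newcommand{\Kpsd}{K_{\mathrm{SOSPSD}}}
\newcommand{\Karw}{K_{\mathrm{Arw}}}
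\newcommand{\Ktwo}{K_{\mathrm{SOS}\,\ell_2}}
\newcommand{\Kone}{K_{\mathrm{SOS}\,\ell_1}}

\begin{document}

\title{How conservative are sum of squares norm cones?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \emph{SOS-L2} cone certifies that a vector of $m$ polynomials lies in the second order cone at every point.
It is cheaper to optimize over than the sum of squares formulation based on an arrow matrix, but it is also smaller.
We ask by what factor the first polynomial must be multiplied to pass from the larger cone to the smaller one.
In two or more variables, the worst-case factor is exactly $\sqrt{m-1}$ once the degree is large enough.
In one variable, where the arrow formulation is exact, the factor is at most $13$ for every degree and every $m$, and no constant below $\sqrt5$ has this property.
The corresponding factor for the \emph{SOS-L1} cone is of order $\sqrt m$ already in one variable.
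\end{abstract}

\section{Introduction}
\label{sec:introduction}

There are two natural \emph{sum of squares} (\emph{SOS}) certificates for pointwise membership of a polynomial vector $\bv q=(q_1,\ldots,q_m)$ in the second order cone.
One asks for the arrow matrix of $\bv q$ to be an SOS matrix.
The other, studied by \citet{kojima2007}, asks for $\bv q$ to be a sum of squares under the Jordan product.
\citet{kapelevich2023} call the resulting set the \emph{SOS-L2} cone, and show that its dual has a barrier whose parameter does not depend on $m$.
They conjecture that it is in general strictly contained in the arrow cone, give a separating example, and report objective gaps that grow with $m$.
In this note we ask how large the gap can be.
We measure it by the least factor by which $q_1$ must be multiplied to move every vector of the arrow cone into the SOS-L2 cone.
We are not aware of earlier work on this question, and we give three results.

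The first is that the elementary bound $\sqrt{m-1}$ is attained by polynomials in two variables.
Factors of this kind are familiar for unstructured matrices, from the block arrow relaxation of \citet{bental2000} and from the comparisons of matrix convex sets by \citet{helton2019} and \citet{passer2018}.
We borrow their use of anticommuting matrices, and transfer it to a face of the bivariate SOS cone.

The second, which is our main result, is that in one variable the factor is bounded by an absolute constant.
The best constant lies between $\sqrt5$ and $13$.
Thus the SOS-L2 cone approximates the exact univariate constraint uniformly in the degree and in $m$.
The closest earlier result that we know concerns the dual problem.
Univariate moment matrices in an orthonormal basis are finite dimensional instances of the truncated Toeplitz operators of \citet{sarason2007}, and \citet[Theorem 2.1]{baranov2011} represent any one such operator by a measure with controlled total variation.
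Applying their argument to one component at a time gives a constant that grows with $m$.
In finite dimensions, we obtain a representation of a whole tuple with a constant that does not.

The third is that the \emph{SOS-L1} cone of \citet{kapelevich2023} has no such property.
Its worst-case factor in one variable lies between $\sqrt{m-1}$ and $13\sqrt{m-1}$.

We recall the cones below and define the scaling factors in \cref{sec:factors}.
\cref{sec:several} treats several variables.
The univariate upper bound is proved in \cref{sec:upper}, and the univariate lower bounds in \cref{sec:trees}.
\cref{sec:consequences} gives consequences for envelope problems and moment matrices, and \cref{sec:conclusions} concludes.

We write $\bbS^r$ for the real symmetric matrices of side dimension $r$, and $\iin{a..b}$ for the integers from $a$ to $b$.
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.
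A bar denotes complex conjugation, $\top$ the transpose, and $\mathsf H$ the conjugate transpose.
The real polynomials of degree at most $d$ in $n$ variables form $\bbR[\bv x]_{n,d}$, shortened to $\bbR[x]_d$ if $n=1$.
Throughout, $n,d\geq1$, $m\geq2$, and we split $\bv q\in\bbR[\bv x]_{n,2d}^m$ as $\bv q=(q_1,\bv r)$ with $\bv r=(q_2,\ldots,q_m)$.

\subsection{The norm cones and their duals}
\label{sec:cones}

For $\bv p=(a,\bv b)$ with $a$ scalar, let:
\begin{align*}
\bv p\circ\bv p=\bigl(a^2+\|\bv b\|^2,\;2a\bv b\bigr),
\qquad
\Arw(\bv p)=\begin{bmatrix}a&\bv b^\top\\ \bv b&a\bv I\end{bmatrix}.
\end{align*}
The cones $\Ktwo$ and $\Kpsd$ consist of the finite sums of $\bv p\circ\bv p$ and of $\bv p\bv p^\top$ respectively, where $\bv p\in\bbR[\bv x]_{n,d}^m$.
Both are closed, being images of a positive semidefinite (PSD) cone under a linear map that annihilates no nonzero PSD matrix.
The arrow cone is $\Karw=\{\bv q:\Arw(\bv q)\in\Kpsd\}$.
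A univariate polynomial matrix that is PSD at every real point is an SOS matrix \citep{choi1980}.
Hence for $n=1$:
\begin{align}
\Karw=\{\bv q\in\bbR[x]_{2d}^m:\ q_1(x)\geq\|\bv r(x)\|\ \ \forall x\in\bbR\}.
\label{eq:exact}
\end{align}
The cone $\Kone$ consists of those $\bv q$ for which there are SOS polynomials $p_i^\pm$ such that $q_i=p_i^+-p_i^-$ for $i\in\iin{2..m}$ and $q_1-\tsum{i}(p_i^++p_i^-)$ is SOS.

Dual vectors are tuples $\bv s=(s_1,\ldots,s_m)$ of linear functionals on $\bbR[\bv x]_{n,2d}$, acting by $\bv s(\bv q)=\tsum{i}s_i(q_i)$.
Given a basis $(\ell_u)$ of $\bbR[\bv x]_{n,d}$, the \emph{moment matrix} of a functional $s$ is $\lift(s)=[s(\ell_u\ell_v)]_{u,v}$.
We use the following two tests from \citep[Section 4]{kapelevich2023}, the first of which assumes $\lift(s_1)=\bv I$:
\begin{align}
\bv s\in\Ktwo^\ast&\iff\tsum{i\in\iin{2..m}}\lift(s_i)^2\preceq\bv I,
\label{eq:dualtwo}\\
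\bv s\in\Kone^\ast&\iff\lift(s_1)\pm\lift(s_i)\succeq0\quad\forall i\in\iin{2..m}.
\label{eq:dualone}
\end{align}

\section{Scaling factors for two norm cones}
\label{sec:factors}

Let $\kappa_2(n,d,m)$ be the least $\kappa\geq1$ such that:
\begin{align*}
(q_1,\bv r)\in\Karw\implies(\kappa q_1,\bv r)\in\Ktwo.
\end{align*}
For $n=1$, let $\kappa_1(d,m)$ be the least $\kappa\geq1$ such that:
\begin{align*}
q_1(x)\geq\tsum{i\in\iin{2..m}}|q_i(x)|\ \ \forall x\in\bbR\implies(\kappa q_1,\bv r)\in\Kone.
\end{align*}
Both factors are nondecreasing in each argument.
Indeed, unused variables can be set to zero in a certificate, unused components can be absorbed into the first one, and leading terms cannot cancel in a sum of squares.

\begin{lemma}
\label{lem:elementary}
We have $\Ktwo\subseteq\Karw$ and $\kappa_2(n,d,m)\leq\sqrt{m-1}$.
\end{lemma}

\begin{proof}
For $\bv p=(a,\bv b)$ and $\bv y=(y_1,\bv u)$:
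\begin{align*}
\bv y^\top\Arw(\bv p\circ\bv p)\bv y
=(ay_1+\bv b^\top\bv u)^2+\|a\bv u+y_1\bv b\|^2+\tsum{i<j}(b_iu_j-b_ju_i)^2.
\end{align*}
This proves the inclusion.
Next suppose that $\Arw(\bv q)=\tsum{j}\bv p_j\bv p_j^\top$ with $\bv p_j=(a_j,\bv b_j)$, and put $\kappa=\sqrt{m-1}$.
Then $\tsum{j}a_j^2=q_1$, $\tsum{j}a_j\bv b_j=\bv r$ and $\tsum{j}\|\bv b_j\|^2=\kappa^2q_1$.
The Jordan squares of the vectors $(\kappa a_j,\bv b_j)/\sqrt{2\kappa}$ therefore sum to $(\kappa q_1,\bv r)$.
\qed
\end{proof}

\cref{tab:factors} collects the bounds of this note.

\begin{table}[!htb]
\centering
\begin{tabular}{lllll}
\toprule
cone & variables & upper bound & lower bound & range of lower bound\\
\midrule
SOS-L2 & $n\geq2$ & $\sqrt{m-1}$ & $\sqrt{m-1}$ & $d\geq2^{m-2}-1$\\
SOS-L2 & $n=1$ & $13$ & $\sqrt5-o(1)$ & $d,m\to\infty$\\
SOS-L1 & $n=1$ & $13\sqrt{m-1}$ & $\sqrt{m-1}$ & $d\geq m-1$\\
\bottomrule
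\end{tabular}
\caption{Scaling factors. The upper bounds hold for all $d$ and $m$.}
\label{tab:factors}
\end{table}

\section{SOS-L2 in several variables}
\label{sec:several}

Sums of squares that vanish on a finite set form a face of the SOS cone; such faces were studied by \citet{blekherman2015}.
If the set consists of the crossings of $r$ general lines in the plane, then the face is a copy of the PSD cone in $\bbS^r$.
This lets us work with arbitrary matrices.

\begin{lemma}
\label{lem:face}
Let $r\geq2$, and let $\bv A_2,\ldots,\bv A_m\in\bbS^r$ satisfy $\tsum{i}\bv A_i^2=\theta\bv I$.
Write $\bv A(\bv u)=\tsum{i}u_i\bv A_i$, and suppose that $\|\bv u\|^2\|\bv v\|^2-\|\bv A(\bv u)\bv v\|^2$ is a sum of squares of bilinear forms in $(\bv u,\bv v)$.
Then $\kappa_2(2,r-1,m)\geq\sqrt\theta$ and $\kappa_2(r-1,1,m)\geq\sqrt\theta$.
\end{lemma}

\begin{proof}
For $j\in\iin{1..r}$ let $l_j=j^2+jx_1+x_2$ and $f_j=\prod_{k\neq j}l_k$.
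The lines $l_i=0$ and $l_j=0$ cross at a point where $l_k=(k-i)(k-j)$, so $\prod_{k\neq i,j}l_k$ is nonzero at this crossing and zero at all the others.
Hence the polynomials of degree at most $r-1$ that vanish at every crossing form a space of dimension $\binom{r+1}2-\binom r2=r$.
Each $f_j$ belongs to this space.

The products $f_if_j$ with $i\leq j$ are linearly independent.
To see this, suppose that $\tsum{i\leq j}c_{ij}/(l_il_j)=0$.
Multiplying by $l_i^2$ and evaluating at a general point of $l_i=0$ gives $c_{ii}=0$.
Multiplying by $l_il_j$ and evaluating at the crossing then gives $c_{ij}=0$.
In particular, $\bv f=(f_1,\ldots,f_r)$ is a basis of the space above.

Set $q_1=\|\bv f\|^2$ and $q_i=\bv f^\top\bv A_i\bv f$.
Then $\bv q\in\Karw$, since for $\bv y=(y_1,\bv u)$:
\begin{align*}
\bv y^\top\Arw(\bv q)\bv y=\|y_1\bv f+\bv A(\bv u)\bv f\|^2+\bigl(\|\bv u\|^2\|\bv f\|^2-\|\bv A(\bv u)\bv f\|^2\bigr).
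\end{align*}
Suppose that $(\kappa q_1,\bv r)=\tsum{j}\bv p_j\circ\bv p_j$.
Each $\bv p_j$ vanishes at the crossings, because $q_1$ does.
So the vector of $i$th components of the $\bv p_j$ equals $\bv C_i\bv f$ for a constant matrix $\bv C_i$.
Independence of the products gives:
\begin{align*}
\tsum{i\in\iin{1..m}}\bv C_i^\top\bv C_i=\kappa\bv I,
\qquad
\bv C_1^\top\bv C_i+\bv C_i^\top\bv C_1=\bv A_i\quad\forall i\in\iin{2..m}.
\end{align*}
By the Cauchy--Schwarz inequality:
\begin{align*}
\theta r=2\tsum{i\geq2}\tr(\bv A_i\bv C_1^\top\bv C_i)
\leq2\sqrt\theta\,\|\bv C_1\|_F\bigl(\tsum{i\geq2}\|\bv C_i\|_F^2\bigr)^{1/2}
\leq\sqrt\theta\,\kappa r.
\end{align*}
This proves the first bound.
The second follows from the same computation with $\bv f=(1,x_1,\ldots,x_{r-1})$.
\qed
\end{proof}

For every $k$ there are $k$ matrices $\bGam_i\in\bbS^{2^{k-1}}$ with $\bGam_i^2=\bv I$ and $\bGam_i\bGam_j=-\bGam_j\bGam_i$ for $i\neq j$.
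They are obtained from the matrix $[1]$ by repeatedly replacing each $\bGam_i$ with $\bGam_i\otimes\Diag(1,-1)$ and appending $\bv I\otimes\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.
They satisfy:
\begin{align}
\bigl(\tsum{i}u_i\bGam_i\bigr)^2=\|\bv u\|^2\bv I.
\label{eq:clifford}
\end{align}

\begin{theorem}
\label{thm:several}
Let $n\geq2$ and $m\geq3$.
If $d\geq2^{m-2}-1$, then $\kappa_2(n,d,m)=\sqrt{m-1}$.
If $m>\binom{d+2}2$, then $\kappa_2(n,d,m)\geq\sqrt{(d+2)/2}$.
\end{theorem}

\begin{proof}
For the first claim, apply \cref{lem:face} to $m-1$ matrices satisfying \cref{eq:clifford}, and use \cref{lem:elementary}.
For the second, take $r=d+1$ and let the $\bv A_i$ be the standard Frobenius-orthonormal basis of $\bbS^r$, so that $\theta=(r+1)/2$.
Here $\|\bv u\|=\|\bv A(\bv u)\|_F$, and Lagrange's identity for each row of $\bv A(\bv u)$ gives the required sum of squares.
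\qed
\end{proof}

With $r=2$ and $m=3$, the second bound of \cref{lem:face} uses the vector $(1+x^2,1-x^2,2x)$, which is the example of \citet{kapelevich2023}.
It gives $\kappa_2(n,d,3)=\sqrt2$ for all $n$ and $d$.
Together with \cref{lem:elementary}, this confirms their conjecture: $\Ktwo\subsetneq\Karw$ exactly when $m\geq3$.

\section{A constant factor for SOS-L2 in one variable}
\label{sec:upper}

In this section $n=1$.
We fix $\bv q\in\Karw$ such that $q_1$ is monic of degree $2d$, is positive on $\bbR$, and has simple zeros.
We also fix $\bv s$ such that $\bv s(\bv p\circ\bv p)>0$ for all nonzero $\bv p\in\bbR[x]_d^m$.
Our aim is the inequality:
\begin{align}
\bigl|\tsum{i\in\iin{2..m}}s_i(q_i)\bigr|\leq13\,s_1(q_1).
\label{eq:aim}
\end{align}
We first reduce it to a bound on the sum of the residues of a scalar function.
We then bound that function pointwise, in a way that does not involve $m$.
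Finally, we use the maximum principle to bound the sum without any loss in $d$.

\subsection{Reduction to a sum of residues}

Consider the functional $\bv M\mapsto s_1(\tr\bv M)+2\tsum{i\geq2}s_i(M_{1,i})$ on symmetric polynomial matrices.
Its value at $\bv p\bv p^\top$ is $\bv s(\bv p\circ\bv p)$, so it lies in the interior of $\Kpsd^\ast$.
Since $n=1$, this dual cone is the closure of the convex cone generated by the functionals $\bv M\mapsto\bv v^\top\bv M(x)\bv v$.
A convex set contains the interior of its closure.
Hence there are finitely many $x_\nu\in\bbR$ and $\bv v_\nu=(a_\nu,\bv b_\nu)\in\bbR^m$ with:
\begin{align*}
\tsum{\nu}p(x_\nu)\bv v_\nu\bv v_\nu^\top=\Arw\bigl(s_1(p),\ldots,s_m(p)\bigr)\quad\forall p\in\bbR[x]_{2d}.
\end{align*}
Let $\bSig$ be the matrix measure with mass $\bv b_\nu\bv b_\nu^\top$ at $x_\nu$.
Then:
\begin{align}
\int p\,d\bSig=s_1(p)\bv I\quad\forall p\in\bbR[x]_{2d}.
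\label{eq:scalar}
\end{align}
Since $\tsum{i\geq2}s_i(q_i)=\tsum{\nu}a_\nu\bv b_\nu^\top\bv r(x_\nu)$, the Cauchy--Schwarz inequality gives:
\begin{align}
\bigl|\tsum{i\geq2}s_i(q_i)\bigr|^2\leq s_1(q_1)\,J,
\qquad
J=\int\frac{\bv r^\top d\bSig\,\bv r}{q_1}.
\label{eq:cs}
\end{align}

Let $\omega$ be the monic orthogonal polynomial of degree $d$ for $s_1$.
By Gauss quadrature, its zeros $t_1,\ldots,t_d$ are real and simple, and there are $\lambda_l>0$ with $s_1(p)=\tsum{l}\lambda_lp(t_l)$ whenever $\deg p<2d$.
Writing $\mu_l=\lambda_lq_1(t_l)$ and $\mu=\tsum{l}\mu_l$, we have:
\begin{align}
s_1(q_1)=s_1(\omega^2)+\mu.
\label{eq:mass}
\end{align}
Let $z_1,\ldots,z_d$ be the zeros of $q_1$ in the open upper half-plane $\bbC_+$.
We define the following holomorphic functions on $\bbC_+$:
\begin{align*}
E(z)&=\prod_j(z-\ov{z_j}),&
B(z)&=\prod_j\frac{z-z_j}{z-\ov{z_j}},&
\bv Z(z)&=\int\frac{\omega(x)^2}{x-z}\,d\bSig(x),\\
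f&=E/\omega,&
\bPsi&=\bv r/E^2,&
G&=\tfrac12f^2\,\bPsi^\top\bv Z\bPsi.
\end{align*}
Note that $q_1=BE^2$, and that $|B|<1$ and $f\neq0$ on $\bbC_+$.
Let $c_j$ be the residue of $G/B$ at $z_j$.

\begin{lemma}
\label{lem:reduction}
We have $J\leq s_1(q_1)+4\bigl|\tsum{j}c_j\bigr|$.
\end{lemma}

\begin{proof}
Let $\bv r_\infty$ be the coefficient of $x^{2d}$ in $\bv r$, so that $\|\bv r_\infty\|\leq1$.
For real $x$, partial fractions give:
\begin{align*}
\frac{\bv r\bv r^\top}{q_1\omega^2}=\bv r_\infty\bv r_\infty^\top+\frac{\bv N}{\omega^2}+2\re\sum_j\frac{\bv R_j}{x-z_j},
\end{align*}
where $\bv N$ is a real polynomial matrix of degree less than $2d$ and $\bv R_j$ is the residue of the left side at $z_j$.
At each $t_l$ we have $\tr\bv N=\|\bv r\|^2/q_1\leq q_1$, so $s_1(\tr\bv N)\leq\mu$.
Multiply the identity by $\omega^2$, integrate against $\bSig$, and take the trace.
By \cref{eq:scalar}:
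\begin{align*}
J=\|\bv r_\infty\|^2s_1(\omega^2)+s_1(\tr\bv N)+2\re\tsum{j}\tr\bigl(\bv R_j\bv Z(z_j)\bigr).
\end{align*}
The first two terms sum to at most $s_1(q_1)$ by \cref{eq:mass}.
Finally, $\bv r^\top\bv Z\bv r/(q_1\omega^2)=2G/B$, so $\tr(\bv R_j\bv Z(z_j))=2c_j$.
\qed
\end{proof}

\subsection{A pointwise bound}

For $z\in\bbC_+$ write $y=\im z$ and $P_l(z)=y/|z-t_l|^2$, and put:
\begin{align*}
w_l=\frac1{\lambda_l\,\omega'(t_l)^2},
\qquad
h=4\tsum{l}w_lP_l,
\qquad
\rho=|B|^2,
\qquad
W=\frac{|f|^2}h.
\end{align*}
The function $h$ is positive and harmonic.
The next proof combines two classical arguments: the one that produces the Weyl disc of a moment problem \citep[Chapter 1]{akhiezer1965}, and a zero count in the manner of \citet{duffin1938}.

\begin{lemma}
\label{lem:pointwise}
On $\bbC_+$ we have $|G|\leq\tfrac12(1+\rho)^2W$.
\end{lemma}

\begin{proof}
Fix $z\in\bbC_+$.
By Gauss quadrature, the polynomials $\pi_l=\sqrt{w_l}\,\omega/(x-t_l)$ are orthonormal for $s_1$.
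By \cref{eq:scalar}, their products with the coordinate vectors of $\bbC^{m-1}$ are orthonormal in $L^2(\bSig)$.
The polynomial $\pi_l-\pi_l(z)\omega/\omega(z)$ is divisible by $x-z$, and the quotient has degree less than $d$, so it is orthogonal to $\omega$.
Therefore:
\begin{align*}
\int\frac{\pi_l(x)\omega(x)}{x-z}\,d\bSig(x)=\frac{\pi_l(z)}{\omega(z)}\bv Z(z)=\frac{\sqrt{w_l}}{z-t_l}\bv Z(z).
\end{align*}
For $\bv v\in\bbC^{m-1}$, the function $\omega(x)\bv v/(x-z)$ has squared norm $\im(\bv v^{\mathsf H}\bv Z\bv v)/y$ in $L^2(\bSig)$.
Bessel's inequality gives $\tfrac h4\|\bv Z\bv v\|^2\leq\im(\bv v^{\mathsf H}\bv Z\bv v)$.
Completing the square, we obtain $\|\bv Z-(2\iu/h)\bv I\|\leq2/h$, and hence:
\begin{align}
|G|\leq W\bigl(|\bPsi^\top\bPsi|+\|\bPsi\|^2\bigr)\leq2W\max_{\bv u}|\bv u^\top\bPsi|^2,
\label{eq:weyl}
\end{align}
where $\bv u$ ranges over real unit vectors.
For the last step, multiply $\bPsi(z)$ by a unimodular number so that $\bPsi^\top\bPsi\geq0$; the sum in parentheses then equals $2\|\re\bPsi\|^2$.

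Now fix $\bv u$.
Since $|B(z)|<1$, there is a $\sigma\in\bbC$ with $2\bv u^\top\bPsi(z)=\sigma+\ov\sigma B(z)^2$.
We claim that $|\sigma|\leq1$.
The function $p=\sigma E^2+\ov\sigma(BE)^2-2\bv u^\top\bv r$ is a real polynomial of degree at most $2d$, and it vanishes at $z$ and $\ov z$.
On the real line:
\begin{align*}
\frac p{2q_1}=\re(\ov\sigma B)-\frac{\bv u^\top\bv r}{q_1},
\qquad
\Bigl|\frac{\bv u^\top\bv r}{q_1}\Bigr|\leq1,
\qquad
|B|=1.
\end{align*}
The argument of $B$ increases by $2\pi d$ along $\bbR$.
So $\re(\ov\sigma B)$ takes the values $\pm|\sigma|$ alternately at $2d$ or more points of $[-\infty,\infty]$.
If $|\sigma|>1$, then $p$ is nonzero and has at least $2d-1$ real zeros in addition to $z$ and $\ov z$, which is impossible.
Thus $|\bv u^\top\bPsi|\leq(1+\rho)/2$, and \cref{eq:weyl} gives the result.
\qed
\end{proof}

\subsection{A subharmonic function}

The only property of $G$ that we use from now on, besides holomorphy, is \cref{lem:pointwise}.
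We extend $G/B$ smoothly from the boundary into $\bbC_+$ and compensate for the Laplacian of the extension with explicit functions.
This strategy comes from Wolff's proof of the corona theorem and from Uchiyama's lemma; see \citep[Chapter VIII]{garnett1981} and \citep[Appendix 3]{nikolski1986}.
The compensating function that is specific to our problem is built from:
\begin{align*}
g=Bf,
\qquad
V=\frac{|f|^2-|g|^2}h=(1-\rho)W,
\qquad
Q=\frac{|f-\ov g|^2}h,
\qquad
P=\tsum{l}\mu_lP_l.
\end{align*}
We write $\partial$ and $\bar\partial$ for the Wirtinger derivatives, so that $4\lap$ is the Laplacian.

\begin{lemma}
\label{lem:compensator}
On $\bbC_+$ we have $0\leq(1-\rho)V\leq4Q\leq4P$ and:
\begin{align}
\lap\bigl[4Q-(1-\rho)V\bigr]\geq\tfrac23V|B'|^2.
\label{eq:compensator}
\end{align}
\end{lemma}

\begin{proof}
Since $|f-\ov g|\geq|f|(1-|B|)\geq|f|(1-\rho)/2$, we have $(1-\rho)V\leq4Q$.
Next, write $f=1+\tsum{l}e_l/(z-t_l)$, where $|e_l|^2=q_1(t_l)/\omega'(t_l)^2=\mu_lw_l$.
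As $\ov{g(z)}=f(\ov z)$, we have $f-\ov g=-2\iu\tsum{l}e_lP_l$.
The Cauchy--Schwarz inequality gives $|f-\ov g|^2\leq hP$, that is, $Q\leq P$.

For \cref{eq:compensator}, put $D=\partial h/h$ and:
\begin{align*}
a=f'-D(f-\ov g),
\qquad
b=g'-D(g-\ov f).
\end{align*}
Since $h$ is harmonic, $\bar\partial D=-|D|^2$.
It follows that $\bar\partial a=D\ov b$ and $\bar\partial b=D\ov a$.
Any complex harmonic function $\eta$ satisfies $h\,\lap(|\eta|^2/h)=|\partial\eta-D\eta|^2+|\bar\partial\eta-\ov D\eta|^2$.
We apply this to $\eta=f-\ov g$, and differentiate $V$ directly, to obtain:
\begin{subequations}
\begin{align}
h\,\lap Q&=|a|^2+|b|^2,
\label{eq:lapQ}\\
h\,\partial V&=\ov fa-\ov gb,
\label{eq:dV}\\
h\,\lap V&=|a|^2-|b|^2+2\re\bigl[\ov D(fb-ga)\bigr].
\label{eq:lapV}
\end{align}
\end{subequations}
Let $\alpha=a/f$, $\beta=b/f$ and $\delta=\beta-B\alpha$.
From the definitions of $a$ and $b$:
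\begin{align*}
f^2\delta=fb-ga=f^2B'+(1-\rho)|f|^2D.
\end{align*}
Using this to eliminate $D$, we can rewrite \cref{eq:dV,eq:lapV} as:
\begin{align*}
\partial V&=W(\alpha-\ov B\beta),\\
(1-\rho)\lap V&=W\bigl[(1-\rho)(|\alpha|^2-|\beta|^2)+2|\delta|^2-2\re(\ov{B'}\delta)\bigr].
\end{align*}
Since $\delta+B(\alpha-\ov B\beta)=(1-\rho)\beta$, the product rule gives:
\begin{align*}
\lap\bigl[(1-\rho)V\bigr]
&=(1-\rho)\lap V-2\re\bigl(B\ov{B'}\,\partial V\bigr)-|B'|^2V\\
&=W\bigl[(1-\rho)\bigl(|\alpha|^2-|B'+\beta|^2\bigr)+2|\beta-B\alpha|^2\bigr].
\end{align*}
Combining this with \cref{eq:lapQ}, we arrive at the identity:
\begin{align*}
\lap\bigl[4Q-(1-\rho)V\bigr]=2W|\alpha+\ov B\beta|^2+V\bigl(|\alpha|^2+2|\beta|^2+|B'+\beta|^2\bigr).
\end{align*}
The minimum of $2|\beta|^2+|B'+\beta|^2$ over $\beta$ is $\tfrac23|B'|^2$.
\qed
\end{proof}

We need two standard facts \citep[Section 3.6]{ransford1995}.
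A continuous function that is subharmonic off a closed discrete set is subharmonic.
A subharmonic function on $\bbC_+$ is nonpositive if it is bounded above and has nonpositive upper limit at all but finitely many real points.

\begin{lemma}
\label{lem:residues}
We have $\bigl|\tsum{j}c_j\bigr|\leq42\mu$.
\end{lemma}

\begin{proof}
We may assume that $G\not\equiv0$ and, after multiplying $G$ by a unimodular constant, that $\iu\tsum{j}c_j\geq0$.
Define:
\begin{align*}
S=(1-\rho)^3|G|,
\qquad
T=\re\Bigl[(1-\rho)^7\frac GB-\sum_j\frac{c_j}{z-z_j}+\sum_j\frac{c_j}{\ov z-z_j}\Bigr].
\end{align*}
The function $((1-\rho)^7-1)/B$ is a polynomial in $B$ and $\ov B$.
So the poles cancel, and $T$ is smooth on $\bbC_+$.
We show that the following function is subharmonic:
\begin{align*}
F=21\bigl[4Q-(1-\rho)V\bigr]+\tfrac73S+T.
\end{align*}
Away from the zeros of $GB$, let $\xi=\partial\log S=G'/(2G)-3\ov BB'/(1-\rho)$.
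We have $\lap\log S=-3|B'|^2/(1-\rho)^2$ and $\bar\partial[(1-\rho)^7G/B]=-7(1-\rho)^6\ov{B'}G$.
Therefore:
\begin{align*}
\lap S=S\Bigl(|\xi|^2-\frac{3|B'|^2}{(1-\rho)^2}\Bigr),
\qquad
\lap T=-14(1-\rho)^6\re\bigl(\ov{B'}G\xi\bigr).
\end{align*}
In particular, $\lap T\geq-14(1-\rho)^3S|B'||\xi|$.
We minimize over $|\xi|$, and then use the bound $S\leq\tfrac12(1+\rho)^2(1-\rho)^2V$ from \cref{lem:pointwise}:
\begin{align*}
\lap\bigl(\tfrac73S+T\bigr)
&\geq-S|B'|^2\bigl[21(1-\rho)^6+7(1-\rho)^{-2}\bigr]\\
&\geq-\tfrac72(1+\rho)^2\bigl[3(1-\rho)^8+1\bigr]V|B'|^2
\;\geq\;-14V|B'|^2.
\end{align*}
The last step holds because $(1+\rho)^2(1-\rho)^8\leq1-\rho$ and $(1+\rho)^2\leq1+3\rho$.
By \cref{eq:compensator}, $\lap F\geq0$ away from the zeros of $GB$.
As $F$ is continuous, it is subharmonic on $\bbC_+$.

We turn to the boundary behavior.
For a constant $C$ depending on $B$:
\begin{align*}
1-\rho\leq\sum_j\Bigl(1-\frac{|z-z_j|^2}{|z-\ov{z_j}|^2}\Bigr)=\sum_j\frac{4y\im z_j}{|z-\ov{z_j}|^2}\leq C\min(y,1/y).
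\end{align*}
By \cref{lem:pointwise,lem:compensator}, $S\leq2(1-\rho)^2V\leq8(1-\rho)P$.
Also $yP\leq\mu$.
Hence $S$ is bounded, tends to zero at every real point other than the $t_l$, and is $\mathcal O(y^{-2})$ as $y\to\infty$.
Outside small discs around the $z_j$, the first term of $T$ is bounded by a multiple of $S$, and the other two terms are bounded and cancel on $\bbR$.
So $T$ is also bounded and tends to zero at every real point other than the $t_l$.

The function $F-84P$ is subharmonic, and it is at most $\tfrac73S+T$ by \cref{lem:compensator}.
The maximum principle stated above gives $F\leq84P$.
The first two terms of $F$ are nonnegative, so $T\leq84P$.
Finally:
\begin{align*}
2\bigl|\tsum{j}c_j\bigr|=\re\bigl(2\iu\tsum{j}c_j\bigr)=\lim_{y\to\infty}yT(\iu y)\leq84\mu,
\end{align*}
as required.
\qed
\end{proof}

\begin{theorem}
\label{thm:main}
If $(q_1,\bv r)\in\bbR[x]_{2d}^m$ satisfies $q_1(x)\geq\|\bv r(x)\|$ for all $x\in\bbR$, then $(13q_1,\bv r)\in\Ktwo$.
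That is, $\kappa_2(1,d,m)\leq13$ for all $d$ and $m$.
\end{theorem}

\begin{proof}
For $\bv q$ and $\bv s$ as fixed at the start of this section, \cref{lem:reduction,lem:residues} and \cref{eq:mass} give $J\leq s_1(q_1)+168\mu\leq169\,s_1(q_1)$.
Then \cref{eq:cs} gives \cref{eq:aim}, so $\bv s$ is nonnegative at $(13q_1,\bv r)$.
Such $\bv s$ are dense in $\Ktwo^\ast$, as is seen by adding a small multiple of a Gaussian integral to $s_1$.
Since $\Ktwo$ is closed, it contains $(13q_1,\bv r)$.

For general $\bv q$, the polynomial $q_1+\varepsilon(1+x^{2d})$ is positive and of degree $2d$ for $\varepsilon>0$, and it has simple zeros for all but finitely many $\varepsilon$.
We rescale the perturbed vector to make this polynomial monic, apply the case just proved, and let $\varepsilon\to0$.
\qed
\end{proof}

\section{Univariate lower bounds from trees}
\label{sec:trees}

A rational normal curve can degenerate into a tree of lines, and sums of squares on such unions of coordinate subspaces correspond to sparse PSD matrices \citep{blekherman2017}.
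The next lemma is the explicit form of this degeneration that we need.

Fix a tree on the vertices $\iin{0..d}$ with root $0$.
Let $n_v$ be the depth of $v$, and let $v^-$ be the parent of $v\neq0$.
For small $\varepsilon>0$ define:
\begin{align*}
t_0=0,
\qquad
t_v=t_{v^-}+v\,\varepsilon^{2n_v},
\qquad
\ell_v(x)=\varepsilon^{n_v}\prod_{u\neq v}(x-t_u).
\end{align*}
If the last common ancestor of distinct vertices $a$ and $b$ has depth $j$, then $t_a-t_b$ is asymptotic to a nonzero multiple of $\varepsilon^{2j+2}$.
So the $t_v$ are distinct and the $\ell_v$ form a basis of $\bbR[x]_d$.
We use this basis for moment matrices.
For $v\neq0$, let $\bv E_v\in\bbS^{d+1}$ have ones in positions $(v,v^-)$ and $(v^-,v)$, and zeros elsewhere.

\begin{lemma}
\label{lem:tree}
Every diagonal matrix is a moment matrix, and each $\bv E_v$ is a limit of moment matrices as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
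Diagonal matrices arise from linear combinations of evaluations at the $t_v$.
For $v\neq0$, let $\mathcal T_v$ consist of $v$ and its descendants.
Let $s(p)$ be the sum of the residues of $v\varepsilon\,p(x)/\prod_u(x-t_u)^2$ at the points $t_a$ with $a\in\mathcal T_v$.
Then $s(\ell_a\ell_b)=0$ if both or neither of $a,b$ lie in $\mathcal T_v$.
If $a\in\mathcal T_v$ and $b\notin\mathcal T_v$, then:
\begin{align*}
s(\ell_a\ell_b)=\frac{v\,\varepsilon^{n_a+n_b+1}}{t_a-t_b}=\mathcal O\bigl(\varepsilon^{\operatorname{dist}(a,b)-1}\bigr),
\end{align*}
where $\operatorname{dist}$ is the distance in the tree.
The only such pair at distance one is $(v,v^-)$, and its entry equals $1$.
\qed
\end{proof}

\subsection{SOS-L2}

\begin{theorem}
\label{thm:sqrtfive}
We have $\sup_{d,m}\kappa_2(1,d,m)\geq\sqrt5$.
\end{theorem}

\begin{proof}
Take the complete tree of depth $N$ in which each internal vertex has $k$ children.
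Let $m=d+2$, and associate component $v+2$ with vertex $v$.
Define:
\begin{align*}
\bv X_0=\tfrac1{\sqrt5}\Diag\bigl((-1)^{n_v}\bigr),
\qquad
\bv X_v=\tfrac2{\sqrt{5(k+1)}}\bv E_v\quad\forall v\neq0.
\end{align*}
The matrix $\tsum{v\neq0}\bv E_v^2$ is the diagonal matrix of vertex degrees, so $\tsum{v}\bv X_v^2\preceq\bv I$.
By \cref{lem:tree} and \cref{eq:dualtwo}, after a rescaling by $1-o(1)$, there are $\bv s\in\Ktwo^\ast$ with $\lift(s_1)=\bv I$ and $\lift(s_{v+2})\to-\bv X_v$ as $\varepsilon\to0$.

Let $\bGam_0,\ldots,\bGam_d$ be symmetric matrices satisfying \cref{eq:clifford}.
Choose a unit vector $\bv a_0$ with $\bGam_0\bv a_0=\bv a_0$, and set $\bv a_v=\bGam_v\bv a_{v^-}/\sqrt k$.
Then $\|\bv a_v\|^2=k^{-n_v}$ and $\bGam_0\bv a_v=(-1)^{n_v}\bv a_v$.
Put:
\begin{align*}
\bv a(x)=\tsum{v}\ell_v(x)\bv a_v,
\qquad
q_1=\|\bv a\|^2,
\qquad
q_{v+2}=\bv a^\top\bGam_v\bv a.
\end{align*}
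By \cref{eq:clifford}, $|\bv u^\top\bv r|\leq q_1$ for every unit vector $\bv u$, so $\bv q\in\Karw$ by \cref{eq:exact}.
Each level of the tree contributes $1$ to $\tsum{v}\|\bv a_v\|^2$, and $\bv a_v^\top\bGam_v\bv a_{v^-}=\sqrt k\,\|\bv a_v\|^2$.
Hence:
\begin{align*}
s_1(q_1)=N+1,
\qquad
-\tsum{i\geq2}s_i(q_i)\to\frac{N+1}{\sqrt5}+\frac{4N\sqrt k}{\sqrt{5(k+1)}}.
\end{align*}
As $\bv s$ is nonnegative on $\Ktwo$, it follows that:
\begin{align*}
\kappa_2(1,d,d+2)\geq\frac1{\sqrt5}\Bigl(1+\frac{4N}{N+1}\sqrt{\frac k{k+1}}\Bigr).
\end{align*}
The right side tends to $\sqrt5$ as $N,k\to\infty$.
\qed
\end{proof}

\subsection{SOS-L1}

Taking $p_i^\pm=(q_1\pm q_i)/2$ shows that $\kappa_1(d,m)\leq m-1$.
\cref{thm:main} reduces this to the correct order.

\begin{theorem}
\label{thm:lone}
We have $\kappa_1(d,m)\leq13\sqrt{m-1}$ for all $d$, and $\kappa_1(d,m)\geq\sqrt{m-1}$ for $d\geq m-1$.
\end{theorem}

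\begin{proof}
Write $k=m-1$.
If $q_1\geq\tsum{i\geq2}|q_i|$ on $\bbR$, then \cref{thm:main} gives $(13q_1,\bv r)=\tsum{j}\bv p_j\circ\bv p_j$.
For $i\in\iin{2..m}$ set:
\begin{align*}
p_i^\pm=\tfrac12\tsum{j}\bigl(k^{-1/4}p_{j,1}\pm k^{1/4}p_{j,i}\bigr)^2.
\end{align*}
Then $p_i^+-p_i^-=q_i$ and $\tsum{i}(p_i^++p_i^-)=13\sqrt k\,q_1$, which proves the upper bound.

For the lower bound we may take $d=k$.
We use the star with root $0$ and leaves $\iin{1..k}$, for which $\ell_v/\ell_0=\varepsilon x/(x-v\varepsilon^2)$.
For each real $x$, all leaves but at most one satisfy $|x-v\varepsilon^2|\geq\varepsilon^2/2$, and hence $|\ell_v(x)|\leq(2k+1)\varepsilon|\ell_0(x)|$.
The pointwise $\ell_1$ constraint is therefore satisfied by:
\begin{align*}
q_1=\bigl(1+2k(2k+1)\varepsilon\bigr)\tsum{v\in\iin{0..k}}\ell_v^2,
\qquad
q_{v+1}=2\ell_0\ell_v\quad\forall v\in\iin{1..k}.
\end{align*}
We have $\Diag(k,1,\ldots,1)\pm\sqrt k\,\bv E_v\succeq0$.
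By \cref{lem:tree} and \cref{eq:dualone}, again after a rescaling by $1-o(1)$, there are $\bv s\in\Kone^\ast$ with $\lift(s_1)=\Diag(k,1,\ldots,1)$ and $\lift(s_{v+1})\to-\sqrt k\,\bv E_v$.
Then $s_1(q_1)\to2k$ and $\tsum{i\geq2}s_i(q_i)\to-2k\sqrt k$, so $\kappa_1(k,m)\geq\sqrt k$.
\qed
\end{proof}

\section{Envelope problems and moment matrices}
\label{sec:consequences}

The envelope problem of \citet[Section 6]{kapelevich2023} minimizes the integral of $q_1$ over a box, subject to $q_1\geq\|\bv r\|$ on the box for a given $\bv r$.
For $n=1$, its weighted SOS-L2 formulation requires:
\begin{align}
\bv q=\tsum{j}\bv f_j\circ\bv f_j+(1-x^2)\tsum{j}\bv g_j\circ\bv g_j,
\qquad
\bv f_j\in\bbR[x]_d^m,\ \ \bv g_j\in\bbR[x]_{d-1}^m.
\label{eq:weighted}
\end{align}

\begin{corollary}
If $(q_1,\bv r)\in\bbR[x]_{2d}^m$ satisfies $q_1\geq\|\bv r\|$ on $[-1,1]$, then $(13q_1,\bv r)$ has the form \eqref{eq:weighted}.
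Hence the weighted SOS-L2 formulation of the univariate envelope problem has value at most $13$ times the exact value.
\end{corollary}

\begin{proof}
Substitute $x=(1-t^2)/(1+t^2)$ and multiply by $(1+t^2)^{2d}$.
This gives an even polynomial vector in $t$ of degree at most $4d$, to which \cref{thm:main} applies.
Write each vector in the resulting certificate as $\bv e_j(t^2)+t\,\bv o_j(t^2)$, where $\deg\bv e_j\leq d$ and $\deg\bv o_j\leq d-1$.
The odd terms cancel, which leaves $\tsum{j}(\bv e_j\circ\bv e_j+t^2\,\bv o_j\circ\bv o_j)$.
Substituting $t^2=(1-x)/(1+x)$ and multiplying by $((1+x)/2)^{2d}$ gives the form \eqref{eq:weighted}.
\qed
\end{proof}

The dual form of \cref{thm:main} is the representation of tuples mentioned in \cref{sec:introduction}.

\begin{corollary}
Let $s_1,\ldots,s_m$ be functionals on $\bbR[x]_{2d}$ with $\lift(s_1)=\bv I$ in some basis, and let $\bv X_i=\lift(s_i)$ for $i\in\iin{2..m}$.
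If $\tsum{i}\bv X_i^2\prec\bv I$, then there are a finitely supported positive measure $\tau$ and functions $\varphi_i$ with:
\begin{align*}
s_1(p)=\int p\,d\tau,
\qquad
s_i(p)=\int p\,\varphi_i\,d\tau,
\qquad
\tsum{i}\varphi_i^2\leq13^2.
\end{align*}
Without any assumption on $\tsum{i}\bv X_i^2$, all real symmetric matrices $\bv A_i$ of a common size satisfy:
\begin{align}
\bigl\|\tsum{i}\bv X_i\otimes\bv A_i\bigr\|\leq13\,\bigl\|\tsum{i}\bv X_i^2\bigr\|^{1/2}\max_{\|\bv u\|=1}\bigl\|\tsum{i}u_i\bv A_i\bigr\|.
\label{eq:tensor}
\end{align}
\end{corollary}

\begin{proof}
By \cref{thm:main}, multiplying $s_1$ by $13$ maps $\Ktwo^\ast$ into $\Karw^\ast$, and so maps interior points to interior points.
By \cref{eq:exact}, an interior point of $\Karw^\ast$ is a finite sum of functionals $\bv q\mapsto\bv v^\top\bv q(x)$ with $\bv v$ in the second order cone.
This gives $\tau$ and the $\varphi_i$.
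The matrix $\tsum{i}\bv X_i\otimes\bv A_i$ is then a compression of multiplication by $\tsum{i}\varphi_i\bv A_i$ on vector-valued $L^2(\tau)$, and \cref{eq:tensor} follows by homogeneity.
\qed
\end{proof}

The moment structure is essential in \cref{eq:tensor}.
For unstructured matrices, the choice $\bv X_i=\bv A_i=\bGam_i$ forces a constant of at least $\sqrt{m-1}$.

\section{Conclusions}
\label{sec:conclusions}

The cost of replacing the arrow formulation by the SOS-L2 cone depends sharply on the number of variables.
With two or more variables it reaches $\sqrt{m-1}$, the largest value possible.
With one variable it is bounded, so the barrier of \citet{kapelevich2023} serves a cone that is within a constant factor of the exact constraint.
The SOS-L1 cone loses a factor of order $\sqrt m$ even in one variable.
We have not determined the best univariate constant for SOS-L2.
The value $13$ is not optimized, and it improves on $\sqrt{m-1}$ only when $m>170$.
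We conjecture that the examples from trees are asymptotically the worst, so that the best constant is $\sqrt5$.

\begin{thebibliography}{99}

\bibitem[Akhiezer(1965)]{akhiezer1965}
N.~I. Akhiezer.
\emph{The Classical Moment Problem and Some Related Questions in Analysis}.
Oliver \& Boyd, 1965.

\bibitem[Baranov et~al.(2011)]{baranov2011}
A.~Baranov, R.~Bessonov, and V.~Kapustin.
Symbols of truncated Toeplitz operators.
\emph{Journal of Functional Analysis} 261, 2011. arXiv:1009.5123.

\bibitem[Ben-Tal et~al.(2000)]{bental2000}
A.~Ben-Tal, L.~El~Ghaoui, and A.~Nemirovski.
Robustness.
In \emph{Handbook of Semidefinite Programming}. Kluwer, 2000.

\bibitem[Blekherman et~al.(2015)]{blekherman2015}
G.~Blekherman, S.~Iliman, and M.~Kubitzke.
Dimensional differences between faces of the cones of nonnegative polynomials and sums of squares.
\emph{International Mathematics Research Notices}, 2015. arXiv:1305.0642.

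\bibitem[Blekherman et~al.(2017)]{blekherman2017}
G.~Blekherman, R.~Sinn, and M.~Velasco.
Do sums of squares dream of free resolutions?
\emph{SIAM Journal on Applied Algebra and Geometry} 1, 2017.

\bibitem[Choi et~al.(1980)]{choi1980}
M.-D. Choi, T.~Y. Lam, and B.~Reznick.
Real zeros of positive semidefinite forms. I.
\emph{Mathematische Zeitschrift} 171, 1980.

\bibitem[Duffin and Schaeffer(1938)]{duffin1938}
R.~J. Duffin and A.~C. Schaeffer.
On some inequalities of S.~Bernstein and W.~Markoff for derivatives of polynomials.
\emph{Bulletin of the American Mathematical Society} 44, 1938.

\bibitem[Garnett(1981)]{garnett1981}
J.~B. Garnett.
\emph{Bounded Analytic Functions}.
Academic Press, 1981.

\bibitem[Helton et~al.(2019)]{helton2019}
J.~W. Helton, I.~Klep, S.~McCullough, and M.~Schweighofer.
Dilations, linear matrix inequalities, the matrix cube problem and beta distributions.
\emph{Memoirs of the American Mathematical Society} 257, 2019.

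\bibitem[Kapelevich et~al.(2023)]{kapelevich2023}
L.~Kapelevich, C.~Coey, and J.~P. Vielma.
Sum of squares generalizations for conic sets.
\emph{Mathematical Programming} 199, 2023. arXiv:2103.11499.

\bibitem[Kojima and Muramatsu(2007)]{kojima2007}
M.~Kojima and M.~Muramatsu.
An extension of sums of squares relaxations to polynomial optimization problems over symmetric cones.
\emph{Mathematical Programming} 110, 2007.

\bibitem[Nikolski(1986)]{nikolski1986}
N.~K. Nikolski.
\emph{Treatise on the Shift Operator}.
Springer, 1986.

\bibitem[Passer et~al.(2018)]{passer2018}
B.~Passer, O.~M. Shalit, and B.~Solel.
Minimal and maximal matrix convex sets.
\emph{Journal of Functional Analysis} 274, 2018. arXiv:1706.05654.

\bibitem[Ransford(1995)]{ransford1995}
T.~Ransford.
\emph{Potential Theory in the Complex Plane}.
Cambridge University Press, 1995.

\bibitem[Sarason(2007)]{sarason2007}
D.~Sarason.
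Algebraic properties of truncated Toeplitz operators.
\emph{Operators and Matrices} 1, 2007.

\end{thebibliography}

\end{document}
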